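# Neural Network for Sparse Reconstruction without Smoothing: Uniqueness for Subanalytic Data and Counterexamples for Smooth Data

Claude

*Autonomous unpublished manuscript*

We decide when smoothing removes the ambiguity of the nonsmooth projection neural network for constrained $l_2$-$l_1$ reconstruction. If the convex constraint set is subanalytic (for example, a polyhedron, a ball, or a spectrahedron) and the input is piecewise analytic, the unsmoothed network has exactly one trajectory from each feasible point. The smoothed networks converge to it as the smoothing vanishes. No rank or nondegeneracy condition is needed. The proof gives uniqueness for finite-dimensional doubly nonlinear inclusions with strongly monotone subanalytic dissipation, polyhedral convex energy, and a subanalytic forcing that is Lipschitz in the state. Three exact examples show that uniqueness can fail for a $C^\infty$ input, for $C^\infty$ constraints, and for the nuclear norm with semialgebraic data. In the second example the input is constant, the objective is strongly convex, and the smoothed trajectories have no limit.

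## 1. Introduction

A signal $x$ that is sparse after a linear transform $D$ is commonly estimated from noisy observations $b$ of $Ax$ by solving

$$\min\ f(x)=\|Ax-b\|^2+\lambda\|Dx\|_1\quad\text{s.t. } x\in\Omega. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$, $D=(d_1,\dots,d_p)^T$, $\lambda>0$, and $\Omega\subset\mathbb R^n$ is nonempty, closed, and convex. Neural networks solve such problems by the motion of a circuit, and they accept an input $b(t)$ that changes during the computation. With $g(x)=\lambda\|Dx\|_1$, the projection network for (1) is

$$\dot x\in -x+P_\Omega\big[x-2A^T(Ax-b)-\partial g(x)\big],\qquad x(0)=x_0\in\Omega. \tag{2}$$

Inclusions of this kind are standard in neurodynamic optimization; see, for example, [2]. They do not say which subgradient the circuit should use. To avoid this choice, Li, Liu, and Zhu [1] proposed

$$\dot x=-x+P_\Omega\Big[x-2A^T(Ax-b)-\lambda\sum_{i=1}^p\nabla_x\varphi(d_i^Tx,\mu(t))\Big], \tag{3}$$

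where $\mu(t)=e^{-t}$, $\varphi(y,\mu)=|y|$ for $|y|\ge\mu$, and $\varphi(y,\mu)=y^2/(2\mu)+\mu/2$ otherwise. Related smoothing networks appear in [3, 4].

For a fixed schedule $\mu$, (3) has a unique solution because it is Lipschitz in $x$. But the Lipschitz constant grows like $1/\mu$. The estimate (29) of [1] would be independent of $\mu$, but it rests on an orthogonality relation for $P_\Omega$ that fails for general convex sets. Thus the question behind [1] remains: does (2) determine a motion, and does smoothing find it?

When $\Omega=\mathbb R^n$, monotone operator theory gives a positive answer [5]. In general, (2) reads $0\in\dot x+N_\Omega(x+\dot x)+\partial f(x)$, with one set-valued operator acting on the velocity and another on the state. Existence for such doubly nonlinear inclusions is well studied [6, 7]. Uniqueness is known under additional structure, such as linearity and symmetry of one operator [6], or for particular parabolic equations [8, 9], and it is generally not expected [8]. To our knowledge, it was not known for (2) with a general $D$ even when $\Omega$ is a box and $b$ is constant.

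The closest earlier results come from mechanics. Percivale [10], Schatzman [11], and Ballard [12] obtained uniqueness for second-order impact problems with analytic data, although it can fail for $C^\infty$ data. Ballard and Basseville [13] included friction in a model problem. We borrow the strategy of [12, 13]: construct one regular solution, and compare every other solution with it by repeatedly improving an order of vanishing. The comparison is essential, since uniqueness among regular solutions of a relay system need not imply uniqueness among absolutely continuous ones [14].

In this paper, we prove that (2) has exactly one absolutely continuous solution if $\Omega$ is subanalytic and $b$ is piecewise analytic, and that this solution is the limit of (3) as the smoothing vanishes. The set $\Omega$ may be curved and singular. Two new steps make this possible. First, we identify a Lipschitz equation that the inclusion follows immediately after any given time. Second, we show that solutions of Lipschitz subanalytic equations are convergent Puiseux series. Unlike the switching theorem of Sussmann [15], this does not require the analytic pieces of the vector field to extend across their boundaries. We also show that, for general convex $\Omega$ as allowed in [1], the answer to both questions is negative.

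*Notation.* $\|\cdot\|$ is the Euclidean norm, $\partial$ is the convex subdifferential, and $N_\Omega$ is the normal cone. A function of $t$ is *flat* if it is $O(t^N)$ as $t\downarrow0$ for every $N$. A function is *piecewise analytic* if each bounded interval splits into finitely many intervals, on each of which it agrees with a function analytic near the closure. The constant $C$ may change from line to line.

## 2. Preliminary Results

We use the following version of the smoothing functions in [1, 3].

**Definition 1.** Let $g:\mathbb R^n\to\mathbb R$ be convex and Lipschitz. A *smoothing function* of $g$ is a $C^1$ function $\tilde g$ on $\mathbb R^n\times(0,\infty)$ with bounded first derivatives such that, as $z\to x$ and $\mu\downarrow0$,

$$\tilde g(z,\mu)\to g(x),\qquad \operatorname{dist}(\nabla_z\tilde g(z,\mu),\partial g(x))\to0 .$$

The Moreau envelope is always a smoothing function. So is $\lambda\sum_i\varphi(d_i^Tx,\mu)$ for $g=\lambda\|D\cdot\|_1$.

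**Proposition 2** (see [5]).

(i) *We have $\langle u-P_\Omega u,v-P_\Omega u\rangle\le0$ for $v\in\Omega$, and $\|P_\Omega u-P_\Omega v\|^2\le\langle P_\Omega u-P_\Omega v,u-v\rangle$ for all $u,v$.*

(ii) *If $g$ is convex and Lipschitz and $x$ is absolutely continuous, then for almost every $t$, $(g\circ x)'(t)=\langle\xi,\dot x(t)\rangle$ for all $\xi\in\partial g(x(t))$.*

**Definition 3.** A *restricted analytic function* equals, on $[-1,1]^r$, a function analytic near that cube, and is zero elsewhere. A set or map is *definable* if it is first-order definable over the real field with these functions. A set is *subanalytic* if its intersection with every compact box is definable. A locally bounded map is subanalytic if its graph is.

Semialgebraic sets and piecewise analytic inputs are subanalytic. If the closed convex set $\Omega$ is subanalytic, so is $P_\Omega$.

**Proposition 4** (see [16, 17]).

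(i) *Definable sets have finite $C^1$ cell decompositions. If $S$ is definable and nonempty, then $\dim(\overline S\setminus S)<\dim S$. A definable family of nonempty sets has a definable selection.*

(ii) *The definable germs at $t=0^+$ are exactly the Puiseux germs $t^{a/q}H(t^{1/q})$, where $a\in\mathbb Z$, $q\in\mathbb N$, and $H$ is analytic at $0$.*

(iii) ([17, Corollary 2.15]) *For every definable function on $\mathbb R^r$, there are finitely many terms such that, at each point, the function equals one of them. A term is built from coordinates and constants by sums, products, reciprocals, roots, and restricted analytic functions. Reciprocals and roots are set to zero where they are undefined.*

By (ii), a flat definable germ is zero, and a primitive of a bounded definable germ is definable.

## 3. Theoretical Results

We study the more general network

$$\dot x\in-\kappa x+J\big(G(t,x)-\partial g(x)\big),\qquad x(0)=x_0, \tag{4}$$

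under the following standing assumptions.

- $\kappa\ge0$, and $J:\mathbb R^n\to\mathbb R^n$ satisfies, for some $c_0>0$,
$$c_0\|Ju-Jv\|^2\le\langle Ju-Jv,u-v\rangle\quad\text{for all }u,v. \tag{5}$$
- $G$ is locally bounded, measurable in $t$, and Lipschitz in $x$, uniformly on bounded time intervals.
- $g:\mathbb R^n\to\mathbb R$ is convex and Lipschitz.

Network (2) is the case $\kappa=1$, $J=P_\Omega$, $G=x-2A^T(Ax-b(t))$. A solution is a locally absolutely continuous curve satisfying (4) almost everywhere. It is automatically locally Lipschitz. The smoothed network is

$$\dot x=-\kappa x+J\big(G(t,x)-\nabla_x\tilde g(x,\mu(t))\big). \tag{6}$$

The right side of (4) need not be convex. Existence nevertheless follows from a monotonicity argument that is standard for doubly nonlinear equations [6].

**Theorem 5.** *Let $\tilde g$ be a smoothing function of $g$. Let $\mu_k$ be positive nonincreasing $C^1$ schedules with $\mu_k(0)\to0$, and let $x_k$ solve (6) with $\mu=\mu_k$ and $x_k(0)\to x_0$. Then a subsequence converges locally uniformly to a solution of (4) on $[0,\infty)$, and the derivatives converge in $L^2_{\rm loc}$. In particular, (4) has a global solution.*

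*Proof.* Carathéodory's theorem and linear growth give global solutions of (6). Fix $T$ and put $\xi_k=\nabla_x\tilde g(x_k,\mu_k)$. These functions are uniformly bounded, so the $x_k$ are uniformly Lipschitz on $[0,T]$ by Gronwall's inequality. Along a subsequence, $x_k\to x$ uniformly, while $\dot x_k\rightharpoonup\dot x$ and $\xi_k\rightharpoonup\xi$ in $L^2$. Since $\operatorname{dist}(\xi_k(t),\partial g(x(t)))\to0$ and subdifferentials are convex, $\xi\in\partial g(x)$ almost everywhere. Moreover,

$$\int_0^T\langle\xi_k,\dot x_k\rangle=\tilde g(x_k,\mu_k)\Big|_0^T+O(\mu_k(0))\longrightarrow g(x)\Big|_0^T=\int_0^T\langle\xi,\dot x\rangle .$$

Set $u_k=G(t,x_k)-\xi_k$ and $u=G(t,x)-\xi$. Then $u_k\rightharpoonup u$ and $Ju_k=\dot x_k+\kappa x_k\rightharpoonup\dot x+\kappa x$. The last display gives $\int\langle Ju_k,u_k\rangle\to\int\langle\dot x+\kappa x,u\rangle$. Hence

$$c_0\int_0^T\|Ju_k-Ju\|^2\le\int_0^T\langle Ju_k-Ju,u_k-u\rangle\to0 .$$

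Thus $\dot x+\kappa x=Ju$, and the derivatives converge strongly. A diagonal argument in $T$ finishes the proof. □

The next theorem will supply the regular solution.

**Theorem 6.** *Let $X:[0,1]\times\mathbb R^n\to\mathbb R^n$ be definable, bounded, and uniformly Lipschitz in $x$. Then the solution of $\dot x=X(t,x)$, $x(0)=x_0$, is a Puiseux germ at $0^+$.*

*Proof.* All statements concern small $t>0$. The Picard iterates $x_{N+1}=x_0+\int_0^tX(s,x_N)\,ds$ are Puiseux germs, and $x-x_N=O(t^{N+1})$.

It suffices to find a definable germ $\gamma$ such that $x-\gamma$ is flat. Indeed, $\gamma-x_0-\int_0^tX(s,\gamma)\,ds$ is then flat and definable, hence zero, and so $\gamma=x$.

*Step 1: reduction to a graph.* For a definable $S\subset\mathbb R\times\mathbb R^n$ with fibers $S_t$, put $\Delta_S(t)=\min\{1,\operatorname{dist}(x(t),S_t)\}$. Replacing $x$ by $x_N$ changes this function by $O(t^{N+1})$ and makes it a Puiseux germ. Comparing that germ with $t^N$ shows that either $\Delta_S$ is flat or $\Delta_S\ge t^M$ for some $M$. In the first case we say that $x$ *adheres* to $S$. If $x$ adheres to a finite union, it therefore adheres to one member.

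Choose $S$ to which $x$ adheres, with the least possible fiber dimension $d$. If $d=0$, then $S$ is a finite union of graphs of definable germs, and we are done. Assume $d\ge1$.

Decompose $S$ into $C^1$ cells. Split those with $d$-dimensional fibers according to which Plücker coordinate of the tangent plane of the fiber is largest in absolute value. By Cramer's rule, that plane is a graph over the corresponding $d$ coordinates, with matrix entries bounded by $1$. Put these coordinates first and decompose again. We may thus assume that

$$S=\{(t,u,h(t,u)):(t,u)\in U\},$$

where $U\subset\mathbb R\times\mathbb R^d$ is open and $h$ is definable and $C^1$, with $\partial_uh$ bounded.

Write $x=(u,v)$ and $x_N=(u_N,v_N)$. The tubes

$$T_N=\{(t,u_N(t)+t^Nw):t>0\text{ small},\ \|w\|\le1\}$$

are connected, decrease with $N$, and contain the graph of $u$.

The fibers $\overline{S_t}\setminus S_t$ have dimension less than $d$. By minimality, their distance from $x(t)$ is at least $t^M$ for some $M$. It follows that $T_N\subset U$ for $N>M$. Otherwise, start at a point of $S_t$ at flat distance from $x(t)$, and move its first $d$ coordinates along a segment in the tube until they leave $U_t$. Since $h$ is Lipschitz along this segment, we reach a point of $\overline{S_t}\setminus S_t$ within $O(t^N)$ of $x(t)$, a contradiction.

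Consequently, $h$ is Lipschitz in $u$ on these tubes, and $v-h(t,u)$ is flat. We also have:

(∗) *Every nowhere dense definable $Z\subset\mathbb R\times\mathbb R^d$ misses $T_N$ for large $N$.*

Indeed, the graph of $h$ over $Z\cap U$ has fibers of dimension less than $d$, so it stays at distance at least $t^{M'}$ from $x(t)$ for some $M'$. A point of $Z\cap T_N$ would give a point of this graph within $O(t^N)$.

*Step 2: analytic coordinates on a tube.* Call a definable function $\phi(t,u)$ *regular* if

$$\phi(t,u_N(t)+t^Nw)=s^aH(s,w),\qquad s=t^{1/q}, \tag{7}$$

for small $s>0$ and small $w$, where $N,q\in\mathbb N$, $a\in\mathbb Z$, and $H$ is analytic at $(0,0)$. If $\phi$ is bounded there, the coefficients of negative powers of $s$ vanish, so we can take $a=0$.

Passing to $N'>N$ amounts to the substitution

$$w=\omega_{N'}(t)+t^{N'-N}w',\qquad \omega_{N'}=t^{-N}(u_{N'}-u_N)=O(t).$$

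This preserves (7) after enlarging $q$, and makes it valid on all of $T_{N'}$. Hence regular functions form a ring.

We can arrange that either $H\equiv0$ or $H(0,0)\ne0$. Suppose $H\not\equiv0$. By (∗), $\phi$ has no zeros on some tube $T_{N_1}$ with $N_1>N$. The minimum of $|\phi|$ on its fibers is a positive definable germ, so it exceeds a power of $t$. Thus $|H(s,\omega_{N'}(t))|\ge t^{M''}$ for all $N'>N_1$, with $M''$ independent of $N'$. On the other hand,

$$H(s,\omega_{N'}+t^{N'-N}w')-H(s,\omega_{N'})$$

is $t^{N'-N}$ times an analytic function. Taking $N'-N>M''$ gives the required form.

It follows that reciprocals and roots of regular functions are regular, and that a regular function has constant sign on a small tube. Now apply a restricted analytic function to regular $\phi_1,\dots,\phi_r$. If some $1-\phi_i^2$ is negative on a tube, the result is zero there. Otherwise all $\phi_i$ are analytic in $(s,w)$ with values in $[-1,1]$, and the result is analytic. So every term is regular.

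The set where a definable function equals a given term has nowhere dense boundary. By Proposition 4(iii), (∗), and connectedness, the function equals a single term on some tube. Hence every definable function is regular.

*Step 3: the reduced equation.* Let $Y(t,u)$ consist of the first $d$ components of $X(t,u,h(t,u))$, extended by zero outside $U$. For large $N$, put

$$B(s,w)=t^{-N}\big[Y(t,u_N+t^Nw)-\dot u_N\big],\qquad t=s^q .$$

The points of $S$ over $T_N$ are within $O(t^N)$ of $x_{N-1}$, and $\dot x_N=X(t,x_{N-1})$. So $B$ is bounded, and by Step 2 it is analytic at $(0,0)$ for suitable $N$ and $q$. The equation

$$w(s)=qs^q\int_0^1\theta^{q(N+1)-1}B(\theta s,w(\theta s))\,d\theta$$

has a holomorphic solution on a small disc by the contraction principle, and this solution is real for real $s$. Then $\tilde u=u_N+t^Nw(t^{1/q})$ is a Puiseux solution of $\dot{\tilde u}=Y(t,\tilde u)$ in $T_N$, with $\tilde u(0)=u(0)$.

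The curve $u$ satisfies the same equation up to a flat error, and $Y$ is Lipschitz in $u$ on $T_N$. By Gronwall's inequality, $u-\tilde u$ is flat. We take $\gamma=(\tilde u,h(t,\tilde u))$. □

We now come to the main result. Given $\hat x\in\mathbb R^n$, let $\sigma=g'(\hat x;\cdot)$, and define $R_{\hat x}(u)=y$ by

$$y=J(u-\xi),\qquad \xi\in\partial\sigma(y-\kappa\hat x). \tag{8}$$

Here $\partial\sigma(z)$ is the set of maximizers of $\langle\cdot,z\rangle$ on the compact convex set $\partial g(\hat x)$. A solution of (8) exists by Brouwer's theorem, applied to $\xi\mapsto P_{\partial g(\hat x)}[\xi+J(u-\xi)-\kappa\hat x]$. By (5) and the monotonicity of $\partial\sigma$, solutions for $u$ and $u'$ satisfy $c_0\|y-y'\|^2\le\langle y-y',u-u'\rangle$. Thus $R_{\hat x}$ is single-valued and Lipschitz.

**Theorem 7.** *In addition to the standing assumptions, let $J$ and $G$ be subanalytic, and let $g$ be the maximum of finitely many affine functions. Then (4) has exactly one solution $x$. For every $t_0\ge0$, on some interval $[t_0,t_0+\eta)$ this solution satisfies the Lipschitz equation*

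$$\dot x=-\kappa x+R_{x(t_0)}\big(G(t,x)\big) \tag{9}$$

*and is a convergent power series in $(t-t_0)^{1/q}$ for some $q\in\mathbb N$.*

*Proof.* Existence is given by Theorem 5. It suffices to show that every solution through a given point at time $t_0$ agrees with the solution of (9) for a short time. Uniqueness then follows by applying this at the last time up to which two solutions agree. We may take $t_0=0$.

Let $a_j$ be the gradients of the affine pieces active at $x_0$. Then $\sigma(z)=\max_j\langle a_j,z\rangle$, and $g(x_0+z)=g(x_0)+\sigma(z)$ for small $z$.

*Step 1: a regular solution.* Let $x^*$ solve (9), and put $z^*=x^*-x_0$. The right side of (9) is definable on compact boxes. After composing it with the projection onto a ball around $x_0$, Theorem 6 shows that $z^*$ is a Puiseux germ.

Each function $\langle a_i-a_j,z^*\rangle$ is either zero or asymptotic to $ct^\nu$ with $c\ne0$ and $\nu>0$. In the second case, both $\langle a_i-a_j,\dot z^*\rangle$ and $\langle a_i-a_j,\dot z^*+\kappa z^*\rangle$ are asymptotic to $c\nu t^{\nu-1}$. The three quantities thus have the same sign, and for small $t>0$

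$$\partial\sigma(z^*)=\partial\sigma(\dot z^*)=\partial\sigma(\dot z^*+\kappa z^*). \tag{10}$$

By (8) and definable selection, there is a definable $\xi^*(t)$ in this set with $\dot x^*+\kappa x^*=J(G(t,x^*)-\xi^*)$. Hence $x^*$ solves (4).

Select definable weights $\theta_j\ge0$ with $\sum\theta_j=1$ and $\xi^*=\sum\theta_ja_j$. In the sums below we omit the weights that vanish identically. The others satisfy

$$\theta_j\sim c_jt^{\nu_j},\qquad t\dot\theta_j/\theta_j\to\nu_j,\qquad c_j>0,\ \nu_j\ge0. \tag{11}$$

*Step 2: comparison.* Let $x=x_0+z$ be any solution of (4), with subgradient $\xi(t)$, and put $\delta=x-x^*$. For small $t$, define

$$e_j=\sigma(z)-\langle a_j,z\rangle,\qquad E=\sum_j\theta_je_j .$$

Then $0\le e_j\le Ct$, and $E$ is absolutely continuous with $E(0)=0$. Since $\xi\in\partial\sigma(z)\subset\partial g(x_0)$ and $\xi^*\in\partial\sigma(\dot z^*)$, we have $\langle\xi-\xi^*,\dot z^*\rangle\le0$. Proposition 2(ii) gives, almost everywhere,

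$$\dot E=\langle\xi-\xi^*,\dot z\rangle+\sum_j\dot\theta_je_j\le\langle\xi-\xi^*,\dot\delta\rangle+\sum_j\dot\theta_je_j .$$

By (5) and $\kappa\langle\xi-\xi^*,\delta\rangle\ge0$,

$$\langle\xi-\xi^*,\dot\delta\rangle\le-c_0\|\dot\delta+\kappa\delta\|^2+C\|\delta\|\,\|\dot\delta+\kappa\delta\|\le-\frac{c_0}2\|\dot\delta\|^2+C\|\delta\|^2 .$$

Since $\int_0^t\|\delta\|^2\le t^2\int_0^t\|\dot\delta\|^2$, we obtain for small $t$

$$E(t)+\frac{c_0}4\int_0^t\|\dot\delta\|^2\le\int_0^t\sum_j\dot\theta_je_j. \tag{12}$$

*Step 3: improving the order of vanishing.* Suppose that $E=O(t^r)$ with $r\ge1$. This holds for $r=1$. Put $W(t)=\int_0^tE(s)\,ds/s=O(t^r)$.

If $\nu_j\le r-\frac12$, then (11) gives $\dot\theta_j\le(r-\frac14)\theta_j/t$ for small $t$. If $\nu_j>r-\frac12$, then $\dot\theta_je_j=O(t^{\nu_j})=O(t^{r-1/2})$. Thus (12) yields

$$t\dot W+\frac{c_0}4\int_0^t\|\dot\delta\|^2\le\Big(r-\frac14\Big)W+C_rt^{r+1/2}, \tag{13}$$

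where $C_r=0$ if all $\nu_j\le r-\frac12$. The function $t^{1/4-r}W$ vanishes at $0$ and has derivative at most $C_rt^{-1/4}$. Hence $W\le\frac43C_rt^{r+1/2}$, and (13) gives $E=t\dot W=O(t^{r+1/2})$.

After finitely many repetitions, $r\ge\max_j\nu_j+\frac12$. Then $C_r=0$, so $W=0$, and (13) gives $\delta=0$ near $t=0$. □

**Corollary 8.** *Let $\Omega$ be subanalytic, let $b$ be piecewise analytic, and let $A$, $D$, and $x_0\in\Omega$ be arbitrary.*

(i) *Network (2) has exactly one solution $x$. Immediately after each time $t_0$, with $\hat x=x(t_0)$, it satisfies*

$$\dot x=-x+\arg\min_{y\in\Omega}\Big\{\tfrac12\big\|y-x+2A^T(Ax-b)\big\|^2+g'(\hat x;y-\hat x)\Big\}.$$

(ii) *For every smoothing function, and all schedules and initial points as in Theorem 5, the whole sequence of smoothed trajectories converges to $x$ locally uniformly. The derivatives converge in $L^2_{\rm loc}$.*

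(iii) *Suppose that $b$ is constant and (1) has a minimizer. Let $x_\varepsilon$ solve (3) from $x_0$ with $\mu=\varepsilon e^{-t}$. Then $x(t)$ and each $x_\varepsilon(t)$ converge to minimizers as $t\to\infty$, and $\sup_{t\ge0}\|x_\varepsilon(t)-x(t)\|\to0$ as $\varepsilon\downarrow0$.*

*Proof.* For (2), relation (8) is the optimality condition of the minimization in (i). So (i) and (ii) follow from Theorems 5 and 7.

For (iii) we use Antipin's Lyapunov function [18]. The trajectories stay in $\Omega$, since they are averages of $x_0$ and values of $P_\Omega$. Let $f_\mu$ be the smoothed objective. It is convex in $x$ and nondecreasing in $\mu$, and $f\le f_\mu\le f+K\mu$ with $K=\lambda p/2$. For a minimizer $\bar x$, Proposition 2(i) gives

$$\langle\dot x_\varepsilon+\nabla f_\mu(x_\varepsilon),\ \dot x_\varepsilon+x_\varepsilon-\bar x\rangle\le0 .$$

Therefore the derivative of $f_\mu(x_\varepsilon)+\frac12\|x_\varepsilon-\bar x\|^2$ is at most $f(\bar x)-f(x_\varepsilon)+K\mu$. With $V=f-f(\bar x)+\frac12\|\cdot-\bar x\|^2$, we get for $t\ge T$

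$$V(x_\varepsilon(t))+\int_T^t\big(f(x_\varepsilon)-f(\bar x)\big)\le V(x_\varepsilon(T))+2K\varepsilon e^{-T}. \tag{14}$$

By (ii), this also holds for $x$ with $\varepsilon=0$. So each trajectory is bounded and has a minimizer as a cluster point. Using that point as $\bar x$ in (14) proves convergence. Finally, take $\bar x=\lim x(t)$ and $T$ large. Then (14) controls $x_\varepsilon-x$ on $[T,\infty)$, and (ii) controls it on $[0,T]$. □

Theorem 7 needs no monotonicity of $G$. It therefore also gives uniqueness for logistic and Huber losses, and for nonconvex penalties such as MCP and SCAD, which differ from the $l_1$ norm by a semialgebraic function with Lipschitz gradient. Taking $\kappa=0$ gives the following result for classical doubly nonlinear inclusions.

**Corollary 9.** *Let $\mathcal A$ be a maximal monotone, strongly monotone operator on $\mathbb R^n$ with subanalytic graph, and let $G$ and $g$ be as in Theorem 7. Then*

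$$\mathcal A(\dot x)+\partial g(x)\ni G(t,x),\qquad x(0)=x_0,$$

*has exactly one solution. If the proper polyhedral convex function $g$ takes the value $+\infty$, there is at most one solution whose subgradient $\xi(t)\in\partial g(x(t))$ is locally bounded.*

*Proof.* Apply Theorem 7 with $J=\mathcal A^{-1}$. For the last assertion, fix a bounded interval and two such solutions. For large $K$, both solve the inclusion with $g$ replaced by its infimal convolution with $K\|\cdot\|_1$, which is finite and polyhedral. □

## 4. Exact Examples

In this section, three examples show that the hypotheses on the input, the constraints, and the regularizer cannot be dropped.

**Theorem 10.** *Each of the following occurs with $A$ invertible and $x_0=0$.*

(i) *With $\Omega=[0,1]^2$ and $b\in C^\infty$, network (2) has a continuum of solutions.*

(ii) *With $b$ constant and a compact $\Omega\subset\mathbb R^5$ given by finitely many $C^\infty$ convex inequalities, the solutions of (3) with $\mu=\varepsilon e^{-t}$ fail to converge at some fixed time as $\varepsilon\downarrow0$. Network (2) then has more than one solution.*

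(iii) *With $b$ constant, $\Omega\subset\mathbb R^3$ semialgebraic, and $g$ replaced by a nuclear norm, network (2) has a continuum of solutions.*

Any map $G=Bx+\beta(t)$ with $B$ symmetric and $\|B\|<1$ arises from (2): take $A=((I-B)/2)^{1/2}$ and $b=A^{-1}\beta/2$. So we specify $G$ directly. We use the variables

$$\tau=e^t-1,\qquad w=e^tx,\qquad w':=\frac{dw}{d\tau}=\dot x+x .$$

As $g$ is positively homogeneous, (2) becomes $w'=P_\Omega(G-\xi)$ with $\xi\in\partial g(w)$.

Fix $\rho\in C^\infty(\mathbb R)$, positive on $(0,1)$ and zero elsewhere, with maximum $1$. For $k\ge k_0$, put

$$\rho_k(a)=\gamma_k\,\rho\big(k(k+1)a-k\big).$$

This function is supported on $[\frac1{k+1},\frac1k]$. The constants $\gamma_k$ will be of order $k^22^{-k}$, so that $\|\rho_k^{(l)}\|_\infty=O(k^{2l+2}2^{-k})$. Hence the sum of any subfamily of the $\rho_k$ is $C^\infty$. Let $i(k)\in\{1,2\}$ have the parity of $k$.

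*Example 1 (a smooth input).* Let $\Omega=[0,1]^2$, $\lambda=1$, $d_1=(1,-2)$, $d_2=(-2,1)$, and

$$G=(1,1)+\sum_{k\ge k_0}\rho_k(\tau)\,d_{i(k)},\qquad\int\rho_k=\tfrac34\,2^{-k}.$$

Take $k_0$ so large that all $\gamma_k\le1$.

Let $\tau\in[\frac1{k+1},\frac1k]$ and $i=i(k)$. On the wedge $\{d_1^Tw\le0,\ d_2^Tw\le0\}$, the vector $\xi=(1,1)$ is a subgradient. It makes $w_i$ grow at speed $\rho_k$ and keeps the other coordinate fixed. On the side $d_i^Tw=0$ of the wedge, $\xi=(1,1)+\rho_kd_i$ is also a subgradient, and it gives $w'=0$.

Fix $\theta\in[0,1]$. During the $k$th interval, keep the other coordinate at $\theta2^{-k-1}$, move $w_i$ at speed $\rho_k$ from $\theta2^{-k-2}$ to $\theta2^{-k}$, and then wait. The point stays in the wedge and waits on the side $d_i^Tw=0$. For $\tau\ge1/k_0$, keep $w$ constant. These pieces form a solution with $w(0)=0$ for each $\theta$. This proves (i).

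*Example 2 (no smoothing limit).* We build constraints that make the network perform coordinate descent, with infinitely many steps accumulating at $t=0$. Write $x=(r,s,h,z_1,z_2)$, and set

$$g=|z_1-2z_2|+|z_2-2z_1|,\qquad G=\big(2+\tfrac s2,\ \tfrac r2,\ -9,\ \tfrac32,\ \tfrac32\big),$$

$$\Omega=\big\{0\le r\le1,\quad \tfrac{s^2}2\le h\le1,\quad 0\le z_i\le\psi_i(s)+h-\tfrac{s^2}2\ \ (i=1,2)\big\},$$

where $\psi_i=\sum_{i(k)=i}\rho_k$.

To fix $\gamma_k$, let $\chi(a)=10a+a^3/2$ and $\alpha(\tau)=\chi^{-1}\big(\tau/(2+2\tau)\big)$. Define $\tau_k$ by $\alpha(\tau_k)=1/k$. The interval $I_k=[\tau_{k+1},\tau_k]$ has length of order $k^{-2}$. We require

$$\int_{I_k}\rho_k(\alpha(\tau))\,d\tau=\tfrac34\,2^{-k}.$$

Take $k_0$ so large that $\tau_{k_0}$ exists, $\gamma_k\le\frac12$, and $\psi_i''\le1$. Then all inequalities defining $\Omega$ are convex.

*The projection.* Consider (3) with $\mu=\varepsilon e^{-t}$. Since $2+s/2>1$ on $\Omega$, we have $r=1-e^{-t}$, so $r/2=\chi(\alpha(\tau))$. Let $\eta_1,\eta_2$ be the last two components of the argument of $P_\Omega$. They are at most $9/2$. For $\tau\in I_k$, the projection equals $(1,a,a^2/2,v_1,v_2)$, where

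$$v_i=\min\{(\eta_i)_+,\psi_i(a)\},\qquad \chi(a)-\sum_i(\eta_i-\psi_i(a))_+\,\psi_i'(a)=\chi(\alpha). \tag{15}$$

Indeed, the second equation has a root $a\in[\frac1{k+1},\frac1k]$, because the $\psi_i'$ vanish at both endpoints. The Karush–Kuhn–Tucker conditions then hold with multipliers $\nu_i=(\eta_i-\psi_i(a))_+$ for the upper bounds on $z_i$, $(-\eta_i)_+$ for the lower bounds, and $9+a^2/2-\nu_1-\nu_2\ge0$ for $s^2/2\le h$.

By (15), $|a-\alpha|\le\|\rho_k'\|_\infty$. Hence, uniformly in $\varepsilon$,

$$M_k:=\int_{I_k}\rho_k(a(\tau))\,d\tau=\tfrac34\,2^{-k}+O(k^64^{-k}). \tag{16}$$

We also take $k_0$ so large that $M_k\ge2^{-k-1}$.

*One step.* During $I_k$, one coordinate of $e^t(z_1,z_2)$ has a constant value $\bar u\ge0$. The other coordinate $u$ satisfies $u'=\min\{\eta_+,\rho_k(a)\}$, where

$$\eta=\frac32-\operatorname{clip}\frac{u-2\bar u}\varepsilon-2\operatorname{clip}\frac{2u-\bar u}\varepsilon$$

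and clip is the projection onto $[-1,1]$. The function $\eta$ is nonincreasing in $u$ and vanishes at

$$\Theta_\varepsilon(\bar u)=\max\{0.3\,\varepsilon+0.8\,\bar u,\ \ 2\bar u-\varepsilon/2\}.$$

At that point the argument of the first clip lies in $[-0.5,0.3]$. So $\eta\ge\min\{\frac12,(\Theta_\varepsilon-u)/\varepsilon\}$ for $u\le\Theta_\varepsilon$. Thus $u$ cannot increase beyond $\Theta_\varepsilon$, and it moves at full speed $\rho_k(a)$ while $u\le\Theta_\varepsilon-\varepsilon\gamma_k$. If $u_k$ denotes its value at the end of $I_k$, then

$$u_k=\max\big\{u_{k+2},\ \min\{u_{k+2}+M_k,\ \Theta_\varepsilon(u_{k+1})\}\big\}-e_k,\qquad0\le e_k\le\varepsilon\gamma_k. \tag{17}$$

Also $0\le u_k\le\sum_{l\ge0}M_{k+2l}=2^{-k}(1+o(1))$.

*The scale of the smoothing.* Take $\varepsilon=2^{-j}/\theta$ with $\theta\in\{\frac12,\frac38\}$, and let $j\to\infty$. By (16) and (17), any subsequential limit $(U_l)_{l\in\mathbb Z}$ of $(u_{j-l}/\varepsilon)_l$ satisfies $0\le U_l\le\theta2^l$ and

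$$U_l=\max\big\{U_{l-2},\ \min\{U_{l-2}+\tfrac34\theta2^l,\ \Theta_1(U_{l-1})\}\big\}.$$

For $l\le-1$ we have $\theta2^l<0.3\le\Theta_1$, and summation gives $U_l=\theta2^l$. The next values are

$$(U_0,U_1,U_2)=(0.5,\,0.7,\,0.9)\ \text{ if }\theta=\tfrac12,\qquad (U_0,U_1,U_2)=(0.375,\,0.6,\,0.78)\ \text{ if }\theta=\tfrac38 .$$

Put $V_k=2^k(u_k-\varepsilon/2)$. Then $V_{j-2}\to(U_2-\frac12)/(4\theta)$, which equals $\frac15$ in the first case and $\frac{14}{75}$ in the second. Both numbers lie strictly between $\frac16$ and $\frac14$.

*The later steps.* Let $k_0\le k\le j-3$, and suppose that $\frac16\le V_{k+1}\le\frac14$ and $u_{k+2}\le u_{k+1}$. This holds for $k=j-3$ when $j$ is large. Then $u_{k+1}\ge\frac34\varepsilon$ and $\varepsilon/2\le2^{-k}/6$, so

$$u_{k+2}\le\Theta_\varepsilon(u_{k+1})=\varepsilon/2+2^{-k}V_{k+1}\le M_k .$$

Now (17) gives $V_k=V_{k+1}-2^ke_k$. The total error is at most $\sum_{k\le j}2^k\varepsilon\gamma_k=O(j^32^{-j})$. Hence, for large $j$, $V_k$ stays in $[\frac16,\frac14]$. This implies $u_{k+1}\le u_k$, so the induction continues down to $k_0$. We conclude that

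$$2^{k_0}u_{k_0}\to\tfrac15\quad\text{for }\varepsilon=2\cdot2^{-j},\qquad 2^{k_0}u_{k_0}\to\tfrac{14}{75}\quad\text{for }\varepsilon=\tfrac83\cdot2^{-j}.$$

So the state at time $\log(1+\tau_{k_0})$ has no limit as $\varepsilon\downarrow0$. By Theorem 5, the two sequences lead to different solutions of (2). This proves (ii).

*Example 3 (a low-rank regularizer).* Let $g(x)$ be the nuclear norm of $\begin{pmatrix}x_1&x_2\\x_2&x_3\end{pmatrix}$, and set

$$\Omega=\{x_1\le1,\ x_3\ge\tfrac34x_2^2\},\qquad G=(2+x_2/2,\ x_1/2,\ 0).$$

For $c\in(\frac1{10},\frac18)$, define

$$w=(\tau,\ c\tau^2,\ c^2\tau^3),\qquad\theta=5+9c^2\tau^2-\frac1{2c(1+\tau)},\qquad\nu=1-\theta+3c^2\tau^2 .$$

For small $\tau$ we have $0<\theta<1$ and $\nu>0$. The matrix of $w$ is positive semidefinite and annihilates $k=(-c\tau,1)^T$. Hence $I-\theta kk^T$ is a subgradient of the nuclear norm there, that is,

$$\xi=(1-\theta c^2\tau^2,\ 2\theta c\tau,\ 1-\theta)\in\partial g(w).$$

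Both constraints are active at $w'=(1,2c\tau,3c^2\tau^2)$, and substitution gives

$$G-\xi-w'=(x_2/2+\theta c^2\tau^2)\,(1,0,0)+\nu\,(0,3c\tau,-1)\in N_\Omega(w').$$

Thus $w'=P_\Omega(G-\xi)$ for small $\tau$. Each $c$ gives a different solution from the origin, which extends globally by Theorem 5. This proves (iii) and completes the proof of Theorem 10. □

## 5. Conclusion

For $l_1$ reconstruction with subanalytic convex constraints and piecewise analytic input, the set-valued projection network has only one trajectory. It is described locally by an explicit Lipschitz equation, and every smoothing in the sense of Definition 1 recovers it under vanishing nonincreasing schedules. For general convex constraints the network can branch, and the smoothing of [1] can fail to select a branch. We have not obtained a convergence rate in the smoothing parameter, and Theorem 7 does not exclude switching times that accumulate from the left. Uniqueness for group norms, including isotropic total variation, is also left open.
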